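# Defeating Every Discrimination Rule at Rate $1/\sqrt n$ Takes Exactly as Many Distributions as the Additivity of Lebesgue Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\phi_n\to0$ be a positive sequence. Devroye showed that each Borel discrimination rule has probability of error $R_n\ge R^*+\phi_n$ infinitely often, for some distribution with prescribed Bayes risk $R^*<\frac12$. We ask how small a family can be if it must contain such a distribution for every rule. For $0<R^*<\frac12$, the least cardinality is $2$ if $\phi_n$ is exponentially small along a subsequence, $\mathrm{add}(\mathcal N)$ if $\liminf\sqrt n\,\phi_n>0$, and $\aleph_1$ otherwise. Here $\mathrm{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. For $R^*=0$ the answer is $\mathrm{add}(\mathcal N)$ when $n\phi_n\to\infty$. For $R^*=0$ and $\phi_n=c/n$, the statement that $\aleph_1$ distributions suffice is provable if $c<1/(2e)$, and is independent of the usual axioms of set theory if $c\ge1/(2e)$.

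**Index Terms**—Bayes risk, cardinal characteristics, discrimination rule, independence, rate of convergence.

## I. Introduction

No discrimination rule has a rate of convergence for all distributions, although any one distribution is handled perfectly by its own Bayes classifier. This paper determines how many distributions are needed before a rate becomes impossible.

Let $(X,Y)$ have distribution $P$ on $\mathbb R^d\times\{0,1\}$, and let $(X_i,Y_i)$, $i\ge1$, be independent copies. A *rule* is a sequence of $\{0,1\}$-valued Borel functions $g_n$, and its probability of error is

$$R_n=\Pr\big(g_n(X,X_1,Y_1,\dots,X_n,Y_n)\ne Y\big).$$

For a Borel classifier $h$ put $L(h)=\Pr(h(X)\neq Y)$. The Bayes risk is $R^*=\min_hL(h)$.

Throughout, $\phi=(\phi_n)$ is a positive sequence tending to zero. It is *subexponential* if $n^{-1}\log\phi_n\to0$. A rule *serves* $P$ if $R_n<R^*+\phi_n$ for all $n$ beyond some point, which may depend on $P$. A family of distributions is *$\phi$-hard* if no rule serves all its members. For $0\le r<\frac12$, define

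$$\kappa(\phi,r)=\min\{|\mathcal P|:\ \mathcal P\text{ is }\phi\text{-hard and all its members have }R^*=r\}.$$

Extending work of Cover [2], Devroye [1] exhibited a $\phi$-hard family indexed by a real number. Hence $\kappa(\phi,r)\le\mathfrak c=2^{\aleph_0}$. Later work relates rates for individual distributions to the structure of a class of classifiers [4], [5]. In the noisy case, Hanneke and Moran [6] obtain the rate $o(n^{-1/2})$ for the classes that admit any rate. Countable families are known to admit nearly exponential rates; see [7] for a recent result of this type in regression. We know of no rate theorem for uncountable families whose only hypothesis is their size.

The answer involves the *additivity of measure* $\mathrm{add}(\mathcal N)$, the least number of Lebesgue null sets whose union is not null.

*Theorem 1:* For $0<r<\frac12$,

$$\kappa(\phi,r)=\begin{cases}2&\text{if }\phi\text{ is not subexponential},\\ \aleph_1&\text{if }\phi\text{ is subexponential and }\liminf\sqrt n\,\phi_n=0,\\ \mathrm{add}(\mathcal N)&\text{if }\liminf\sqrt n\,\phi_n>0.\end{cases}$$

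Moreover, for any family of fewer than $\mathrm{add}(\mathcal N)$ distributions, whatever their Bayes risks, one rule has $R_n-R^*=o(n^{-1/2})$ for every member.

Without noise the transition occurs at order $1/n$, and the constant matters. We write ZFC for the usual axioms of set theory, which we assume consistent.

*Theorem 2:* If $\phi$ is not subexponential, then $\kappa(\phi,0)=2$. For subexponential $\phi$ we have $\aleph_1\le\kappa(\phi,0)\le\mathrm{add}(\mathcal N)$, and the following hold.

1) If $\liminf n\phi_n<1/(2e)$, then $\kappa(\phi,0)=\aleph_1$.

2) If $n\phi_n\to\infty$, then $\kappa(\phi,0)=\mathrm{add}(\mathcal N)$.

3) Assume Martin's axiom. For any family of fewer than $\mathfrak c$ distributions with $R^*=0$, one rule has $R_n<1/(2en)$ eventually, for every member. Hence $\kappa(\phi,0)=\mathfrak c$ if $\phi_n\ge1/(2en)$ for all large $n$.

4) It is consistent with ZFC that $\mathrm{add}(\mathcal N)=\aleph_2$ while $\kappa(\phi,0)=\aleph_1$ for all subexponential $\phi$ with $\liminf n\phi_n<\infty$.

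By Theorem 1, the assertion that every family of $\aleph_1$ distributions can be learned at rate $o(n^{-1/2})$ is *equivalent* to the assertion that every union of $\aleph_1$ null sets is null. It fails under the continuum hypothesis, and holds under Martin's axiom with $\mathfrak c>\aleph_1$.

Similarly, for $\phi_n=c/n$, the equation $\kappa(\phi,0)=\aleph_1$ is provable when $c<1/(2e)$ and independent of ZFC when $c\ge1/(2e)$. In the latter range we do not identify $\kappa(\phi,0)$ with a named cardinal. Parts 3) and 4) show that it cannot be proved equal to either $\aleph_1$ or $\mathrm{add}(\mathcal N)$.

The closest independence result is that of Ben-David *et al.* [8]. It concerns a different learning problem, in which successful learners cannot be Borel [9]. Pestov [10] used Martin's axiom to remove measurability conditions from PAC learning. Here the problem is ordinary discrimination, and all rules are deterministic and Borel. Set theory enters through the families: one whose size is strictly between $\aleph_0$ and $\mathfrak c$ is never a Borel set.

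Devroye's theorem also has a version valid at every sample size [3, Theorem 7.2]. Call a family *strongly $\phi$-hard* if, for every rule, some member has $R_n\ge R^*+\phi_n$ for all large $n$. Four more standard cardinals now appear:

- $\mathfrak b$, the least size of a subset of $\mathbb N^{\mathbb N}$ with no common eventual majorant;
- $\mathfrak d$, the least size of a subset of $\mathbb N^{\mathbb N}$ containing an eventual majorant of every sequence;
- $\mathrm{cov}(\mathcal M)$, the least number of meager sets covering the line;
- $\mathrm{cof}(\mathcal N)$, the least number of null sets such that every null set lies in one of them.

*Theorem 3:* Fix $0\le r<\frac12$. Among families whose members have $R^*=r$, the least size is

1) $\mathrm{cov}(\mathcal M)$ for a family that is strongly $\phi$-hard for a given $\phi$;

2) $\mathfrak b$ for a family that is $\phi$-hard for every $\phi$;

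3) $\mathfrak d$ for a family that is strongly $\phi$-hard for every $\phi$.

One can also count rules instead of distributions.

*Theorem 4:* Fix $0<r<\frac12$. The least number of rules that between them serve all distributions with $R^*=r$ is $\mathrm{cof}(\mathcal N)$ if $\liminf\sqrt n\,\phi_n>0$, and $\mathfrak c$ otherwise.

## II. Proofs

We use the following facts from set theory [11], [12]. The first two are due to Bartoszyński.

(F1) Fix positive integers $M_n\to\infty$. A *slalom* of width $(M_n)$ is a sequence of sets $S_n\subset\mathbb N$ with $|S_n|\le M_n$. It *captures* $f\in\mathbb N^{\mathbb N}$ if $f(n)\in S_n$ for all large $n$. The least size of a set of sequences that no single slalom captures is $\mathrm{add}(\mathcal N)$. The least number of slaloms that between them capture all sequences is $\mathrm{cof}(\mathcal N)$.

(F2) $\mathrm{cov}(\mathcal M)$ is the least size of a set $F\subset\mathbb N^{\mathbb N}$ such that, for every $v\in\mathbb N^{\mathbb N}$, some $f\in F$ has $f(n)\ne v(n)$ for all large $n$.

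(F3) $\aleph_1\le\mathrm{add}(\mathcal N)\le\mathfrak b\le\mathfrak d\le\mathrm{cof}(\mathcal N)\le\mathfrak c$.

(F4) Martin's axiom says that in a partial order without uncountable antichains, any collection of fewer than $\mathfrak c$ dense sets is met by one filter. It implies $\mathrm{add}(\mathcal N)=\mathfrak c$ and is consistent with $\mathfrak c>\aleph_1$.

Let $\mu$ be the distribution of $X$. Put $u(x)=2\Pr(Y=1\mid X=x)-1$ and $\sigma=\operatorname{sign}u\in\{-1,0,1\}$. For a Borel set $A$, define

$$e_n(P,A)=E\int_A|u(x)|\,I\{g_n(x,X_1,Y_1,\dots,X_n,Y_n)\ne I\{u(x)>0\}\}\,d\mu(x).$$

Then $R_n-R^*=e_n(P,\mathbb R^d)$. Suppose that $P$ and $Q$ have the same $\mu$, and that on $A$ we have $u=\gamma>0$ under $P$ and $u=-\gamma$ under $Q$. For each value of the data, the two integrals over $A$ add up to $\gamma\mu(A)$. This gives Le Cam's two-point bound

$$e_n(P,A)+e_n(Q,A)\ge\gamma\mu(A)\int\min(dP^n,dQ^n).\tag{1}$$

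Our hard families live on the real line, regarded as an axis of $\mathbb R^d$. As in [1], $X$ has a constant density $p_i$ on each *cell* $[i,i+1)$. The first three lemmas construct such families, and the next two construct rules.

*Lemma 1:* Fix $0\le r<\frac12$. There are distributions $P_f$, $f\in\mathbb N^{\mathbb N}$, with $R^*=r$ and the following property. For each $\phi$ there are integers $\nu_1<\nu_2<\cdots$ and $M_i\to\infty$ such that every rule has a slalom $(S_i)$ of width $(M_i)$ satisfying

$$f(i)\notin S_i\ \Longrightarrow\ R_n\ge r+\phi_n\ \text{ under }P_f\text{ for }\nu_i\le n<\nu_{i+1}.\tag{2}$$

*Proof:* Take $p_0=2r$ and $p_i=(1-2r)2^{-i}$ for $i\ge1$. On cell $0$, let $Y$ be a fair coin. On cell $i\ge1$, let $Y$ be the $f(i)$th binary digit of the fractional part of $X$. Then $R^*=r$, and $\mu$ does not depend on $f$.

Following Benedek and Itai [13], we run the rule on all labelings of the sample. Let $\rho_k(x)$ be twice the $k$th digit of the fractional part of $x$, minus one. These functions are orthonormal on each cell. For fixed $i,n$ and $y\in\{0,1\}^n$, put

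$$a_{y,k}=\int_i^{i+1}\big(2g_n(x,X_1,y_1,\dots,X_n,y_n)-1\big)\rho_k(x)\,dx.$$

Bessel's inequality gives $\sum_ka_{y,k}^2\le1$. Thus the set

$$S(i,n)=\Big\{k:\ E\sum_ya_{y,k}^2>\tfrac14\Big\},$$

which does not depend on $f$, has at most $2^{n+2}$ elements. If $k=f(i)\notin S(i,n)$, then $Ea_{(Y_1,\dots,Y_n),k}\le\frac12$ by the Cauchy–Schwarz inequality. Therefore

$$R_n-r\ge\tfrac12p_i\big(1-Ea_{(Y_1,\dots,Y_n),k}\big)\ge p_i/4.$$

Choose increasing $\nu_i$ with $\phi_n\le p_i/4$ for $n\ge\nu_i$. Let $S_i$ be the union of the $S(i,n)$ over $\nu_i\le n<\nu_{i+1}$, and take $M_i=2^{\nu_{i+1}+2}$. ∎

By (F1), some set $F$ of size $\mathrm{add}(\mathcal N)$ is captured by no slalom of width $(M_i)$. By (2), the family $\{P_f:f\in F\}$ is $\phi$-hard. Hence, for all $\phi$ and $r$,

$$\kappa(\phi,r)\le\mathrm{add}(\mathcal N).\tag{3}$$

The next two constructions use familiar lower bounds at well separated sample sizes; compare [1], [4]–[6]. The constant $1/(2e)$ is that of the Vapnik–Chervonenkis bound [3, Theorem 14.1]. What matters here is that small subfamilies remain hard.

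*Lemma 2:* Let $0<r<\frac12$ and $\liminf\sqrt n\,\phi_n=0$. There is a family of $\mathfrak c$ distributions with $R^*=r$ of which each rule serves only countably many.

*Proof:* Put $p_i=r2^{-i}$ for $i\ge1$. Choose $n_i$ with

$$n_{i+1}\ge2n_i,\qquad \phi_{n_i}\le\tfrac1{32}\sqrt{p_i/n_i},\qquad\gamma_i:=(4n_ip_i)^{-1/2}\le1-2r.$$

For $z\in\{0,1\}^{\mathbb N}$, let $u=(2z_i-1)\gamma_i$ on cell $i$. Give cell $0$ the mass $2r-\sum_{i\ge1}p_i(1-\gamma_i)>0$, with $u=0$. The mass used is $2r+\sum_{i\ge1}p_i\gamma_i<1$. Put the remainder on cell $-1$, with $Y=0$. Then $R^*=r$.

Suppose that $z$ and $z'$ first differ at $i$, and call their distributions $P$ and $Q$. Then

$$\int\sqrt{dP\,dQ}\ge1-\sum_{j\ge i}p_j\gamma_j^2\ge1-\frac1{2n_i}.$$

For $n=n_i$, the Cauchy–Schwarz inequality gives

$$\int\min(dP^n,dQ^n)\ge\tfrac12\Big(\int\sqrt{dP\,dQ}\Big)^{2n}\ge\tfrac18.$$

By (1), the two values of $R_{n_i}-r$ add up to at least $p_i\gamma_i/8\ge2\phi_{n_i}$.

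Now consider the $z$ for which $R_n<r+\phi_n$ for all $n\ge N$. No two of them first differ at an $i$ with $n_i\ge N$, so there are only finitely many. Take the union over $N$. ∎

An *$(m,i)$-fork* is a set of $2^m$ binary sequences that agree in the first $m(i-1)$ places and show all $2^m$ patterns in the next $m$ places. An uncountable set $Z\subset\{0,1\}^{\mathbb N}$ is *$m$-rich* if each uncountable subset contains $(m,i)$-forks for infinitely many $i$.

*Lemma 3:* If $Z$ is $m$-rich and $\liminf n\phi_n<m/(2e)$, then $\kappa(\phi,0)\le|Z|$.

*Proof:* Choose $c<m/(2e)$ and integers $n_i$ with $n_1\ge2m$, $n_{i+1}\ge n_i^2$, and $\phi_{n_i}\le c/n_i$. Block $i$ consists of the cells $j$ with $m(i-1)<j\le mi$. Each has mass $1/n_i$ and label $z_j$. The remaining mass goes on cell $0$, with label $0$. These are distributions of the type used in [1].

Take an $(m,i)$-fork and a cell $j$ of block $i$. Pair the members of the fork whose patterns on block $i$ differ only at $j$. The labels of such a pair disagree on a set of mass at most $1/n_i+2m/n_i^2$. Apply (1) to each pair, with $A$ equal to cell $j$, and sum over the $m$ cells. The mean of $R_{n_i}$ over the fork is at least

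$$\frac m{2n_i}\Big(1-\frac1{n_i}-\frac{2m}{n_i^2}\Big)^{n_i},$$

which exceeds $c/n_i\ge\phi_{n_i}$ for large $i$.

If a rule served every $z\in Z$, then for some $N$ uncountably many $z$ would have $R_n<\phi_n$ for all $n\ge N$. They would include $(m,i)$-forks with $i$ arbitrarily large, a contradiction. ∎

The following fact is standard. We include its short proof.

*Lemma 4:* If $\phi$ is subexponential, no countable family is $\phi$-hard.

*Proof:* List the distinct members as $P_1,P_2,\dots$. For $i\ne j$ choose a Borel set $A_{ij}=A_{ji}$ with $\delta_{ij}=|P_i(A_{ij})-P_j(A_{ij})|>0$. Given $K$, look for an $i\le K$ such that, for every other $j\le K$, the empirical frequency of $A_{ij}$ differs from $P_i(A_{ij})$ by less than $\delta_{ij}/2$. At most one $i$ qualifies. Use its Bayes classifier, and predict $0$ if there is none.

By Hoeffding's inequality, under each of $P_1,\dots,P_K$ this fails to find the right index with probability at most $2Ke^{-c_Kn}$, for some $c_K>0$. This bound is $o(\phi_n)$ for fixed $K$, and remains so if $K=K_n\to\infty$ slowly enough. ∎

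Choosing by empirical error from a list of classifiers can cost a constant times $n^{-1/2}$, which is too much for Theorem 1. We therefore let the candidates abstain where $u=0$. They are compared in pairs, in the manner of minimum distance estimation [14].

Put $\Delta(A)=\int_A|u|\,d\mu$, and let

$$w_n(P)=\sup_A\ \min\Big(\sqrt{\frac{\mu(A)}n},\ \frac{\mu(A)}{2n\Delta(A)}\Big).$$

The supremum is over Borel $A\subset\{u\ne0\}$ with $\mu(A)>0$, and is zero if there are none. For every $P$,

$$\sqrt n\,w_n(P)\to0,\qquad\text{and}\qquad w_n(P)\le\frac1{2n}\ \text{ if }R^*=0.\tag{4}$$

To see the first claim, fix $a>0$ and choose $b>0$ with $\mu(0<|u|\le b)\le a/2$. If $\mu(A)>a$, then $\Delta(A)\ge ab/2$. Thus $\sqrt n\,w_n\le\max(\sqrt a,\,1/(ab\sqrt n))$. The second claim holds because $|u|=1$ almost everywhere when $R^*=0$.

*Lemma 5:* For any $n$ and any list of at most $M$ Borel functions $\mathbb R^d\to\{-1,0,1\}$, there is a Borel $g_n$ with the following property. For every $P$ such that some listed function differs from $\sigma$ on a set of $\mu$-measure at most $\epsilon$,

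$$R_n-R^*\le4M^2w_n(P)+(n+1)\epsilon.$$

*Proof:* For listed $s,t$, put $A(s,t)=\{x:s(x)t(x)=-1\}$, and define

$$B(s,t)=\frac1n\sum_{i=1}^n(2Y_i-1)s(X_i)I\{X_i\in A(s,t)\},\qquad D(t)=\max_sB(s,t).$$

Note that $B(s,t)=-B(t,s)$. At a point $x$, consider the listed $t$ with $t(x)\ne0$, and take the first with smallest $D(t)$. Predict $(1+t(x))/2$. If there is no such $t$, predict $0$.

Suppose first that $\sigma$ itself is listed. Put $\Delta_t=\Delta(A(\sigma,t))$. Then $B(\sigma,t)$ has mean $\Delta_t$ and variance at most $\mu(A(\sigma,t))/n$.

If $u(x)\ne0$, then $\sigma$ is eligible at $x$. A departure from the Bayes decision at $x$ must therefore come from some $t$ with $x\in A(\sigma,t)$ and $D(t)\le D(\sigma)$. Consequently

$$R_n-R^*\le E\sum_t\Delta_tI\{D(t)\le D(\sigma)\}.$$

Let $W=\max_t(\Delta_t/2-B(\sigma,t))\ge0$. Then $D(\sigma)=\max_t(-B(\sigma,t))\le W$. If $D(t)\le D(\sigma)$, it follows that $B(\sigma,t)\le W$, and so

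$$\Delta_t\le2(B(\sigma,t)+W)\le4W.$$

Hence $R_n-R^*\le4M\,EW$.

For $\Delta>0$ and real $v$, we have $(v-\Delta/2)_+\le\min(|v|,v^2/(2\Delta))$. Taking $v=\Delta_t-B(\sigma,t)$ gives

$$E\big(\Delta_t/2-B(\sigma,t)\big)_+\le w_n(P).$$

This also holds when $\Delta_t=0$, since $A(\sigma,t)$ is then $\mu$-null. Thus $EW\le Mw_n(P)$, which settles this case.

In general, replace the approximating function in the list by $\sigma$. The prediction is unchanged unless one of $X,X_1,\dots,X_n$ falls where these two functions differ. That event has probability at most $(n+1)\epsilon$. ∎

From now on, $s_1,s_2,\dots$ enumerates the $\{-1,0,1\}$-valued functions that have bounded support and are constant on the half-open cubes of some dyadic grid. For every $P$ we have $\inf_j\mu(s_j\ne\sigma)=0$. The classifiers $h_j=I\{s_j=1\}$ therefore satisfy $\inf_jL(h_j)=R^*$.

*Proof of Theorem 1:* A single distribution is served by its Bayes classifier, so $\kappa\ge2$. If $\phi$ is not subexponential, then $\phi_n\le e^{-an}$ infinitely often for some $a>0$. Take $0<p<\min(1-2r,1-e^{-a})$. Use a fair coin on a cell of mass $2r$, a constant label on a cell of mass $p$, and the label $0$ elsewhere. By (1), the two choices of the constant label have excess errors adding up to at least $p(1-p)^n$. This exceeds $2e^{-an}$ for large $n$, so the pair is $\phi$-hard. This argument also covers $r=0$.

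The second case follows from Lemmas 2 and 4, since any $\aleph_1$ members of the family in Lemma 2 form a $\phi$-hard family.

In view of (3), it remains to prove the last assertion. Let $|\mathcal P|<\mathrm{add}(\mathcal N)$. By (4), for each $P\in\mathcal P$ there are integers $\tau_P(k)$ such that

$$\sqrt n\,w_n(P)\le k^{-3}\qquad\text{for }n\ge\tau_P(k).$$

Since $|\mathcal P|<\mathfrak b$, one strictly increasing $\tau$ eventually majorizes each $\tau_P$. Put $M_n=k$ for $\tau(k)\le n<\tau(k+1)$, and $M_n=1$ for $n<\tau(1)$. Then $M_n\to\infty$, and $M_n^2w_n(P)=o(n^{-1/2})$ for each $P\in\mathcal P$.

Choose $f_P(n)$ with $\mu(s_{f_P(n)}\ne\sigma)\le n^{-3}$. By (F1), one slalom $(S_n)$ of width $(M_n)$ captures all the $f_P$. Define $g_n$ by applying Lemma 5 to the list $(s_j:j\in S_n)$. For each $P\in\mathcal P$ and all large $n$,

$$R_n-R^*\le4M_n^2w_n(P)+(n+1)n^{-3},\tag{5}$$

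and the right side is $o(n^{-1/2})$. ∎

*Proof of Theorem 2:* The value $2$ was obtained above, and the general bounds are Lemma 4 and (3).

For 1), every uncountable set of binary sequences is $1$-rich, since an infinite set contains pairs whose first difference is arbitrarily late. Apply Lemma 3 to a set of size $\aleph_1$.

For 2), repeat the construction leading to (5) with $M_n=\lceil(n\phi_n)^{1/3}\rceil$. By (4), it gives $R_n\le2M_n^2/n+2/n^2=o(\phi_n)$.

For 3), let $|\mathcal P|<\mathfrak c$, with $R^*=0$ throughout $\mathcal P$. We shall reduce the problem at each sample size to a choice between two classifiers. Define

$$f_P(k)=\min\{j:L(h_j)\le2^{-k}\}.$$

We first estimate this sequence with a shrinking tolerance, as in Cover [15]. Let $\hat f_n(k)$ be the least $j\le n$ for which $h_j$ has empirical error at most $2^{-k}+n^{-1/4}$, or $1$ if there is none. Let $G_n$ be the event that the empirical errors of $h_1,\dots,h_n$ are all within $n^{-1/4}$ of their true errors. Hoeffding's inequality gives $\Pr(G_n^c)\le2ne^{-2\sqrt n}$.

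Each of the finitely many $j<f_P(k)$ has $L(h_j)>2^{-k}$. Hence there is $\tau_P(k)$ such that, for $n\ge\tau_P(k)$, the event $G_n$ implies that $\hat f_n$ and $f_P$ agree in their first $k$ places. By (F3) and (F4), one $\tau$ eventually majorizes each $\tau_P$. Put $k_1=1$ and $k_{i+1}=\max(\tau(k_i),k_i+1)$.

Call a set of sequences *thin* if, for every $i$, its members with a given initial segment of length $k_i$ have at most two different initial segments of length $k_{i+2}$. We claim that $F=\{f_P:P\in\mathcal P\}$ is a countable union of thin sets. (Coverings by trees of bounded branching are studied in [16].)

Consider the finite partial maps $q:F\to\mathbb N$ whose level sets are thin, ordered by extension. Given $q$, choose $\ell$ so that the members of its domain have distinct initial segments of length $k_\ell$. The *type* of $q$ consists of $\ell$ and the set of initial segments of length $k_{\ell+1}$ of these members, each tagged with its $q$-value. There are countably many types.

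If $q,q'$ have the same type, then $q\cup q'$ is a function. We check that its level sets are thin.

- For $i\ge\ell$, at most two members of its domain share an initial segment of length $k_i$.
- For $i<\ell$, each level set has the same initial segments of length $k_{i+2}$ as the corresponding level set of $q$.

Thus maps of the same type are compatible, and there is no uncountable antichain. For each $f\in F$, the maps defined at $f$ form a dense set, because $f$ can be given an unused value. Martin's axiom supplies a filter meeting all these sets. Its union is a map on $F$. The level sets $F_1,F_2,\dots$ of this map are thin, since a violation involves only three sequences. The claim is proved.

For $k_{i+1}\le n<k_{i+2}$, the rule proceeds as follows.

- Find the least $j$ such that some member of $F_j$ agrees with $\hat f_n$ in its first $k_i$ places. If there is none, predict $0$.
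- These members of $F_j$ take at most two values at $k_{i+2}$. Among the classifiers with those indices, use the one with smaller empirical error.
- To break a tie, find the first $t\le n/2$ with $(X_{2t-1},Y_{2t-1})\ne(X_{2t},Y_{2t})$. Use the larger index if these observations are in decreasing lexicographic order. Otherwise, or if there is no such $t$, use the smaller index.

For $n<k_2$, predict $0$. The rule is Borel, because the sets $F_j$ enter only through a table indexed by finite strings of integers.

Fix $P\in\mathcal P$. Let $j_i$ be the least $j$ such that some member of $F_j$ agrees with $f_P$ in its first $k_i$ places. This sequence is nondecreasing and bounded, so $j_i=j_{i+2}$ for large $i$. Also, $n\ge k_{i+1}\ge\tau_P(k_i)$ for large $i$. Therefore, for large $n$, on $G_n$ the rule chooses from a nonrandom pair $h,h'$, possibly equal, where

$$h=h_{f_P(k_{i+2})},\qquad L(h)\le2^{-n}.$$

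If $h'=h$, then $R_n\le\Pr(G_n^c)+2^{-n}$. Otherwise put $\delta=L(h')$. Except with probability $n2^{-n}$, $h$ makes no error on the sample. In that case $h'$ is chosen only if it also makes no error and wins the tie.

Interchanging the two observations that break ties preserves the law of the sample and all empirical errors, and reverses the outcome. So the probability that $h'$ makes no error, that $t$ exists, and that it favors $h'$ is at most $\frac12(1-\delta)^n$. The probability that $t$ does not exist is exponentially small unless $P$ is a point mass. For a point mass, a classifier with no sample errors has true error zero, so ties cost nothing. In all cases,

$$\begin{aligned}R_n&\le\tfrac12\max_{0\le\delta\le1}\delta(1-\delta)^n+o(n^{-2})\\&=\frac1{2n}\Big(1+\frac1n\Big)^{-(n+1)}+o(n^{-2})\\&=\frac1{2en}-\frac1{4en^2}+o(n^{-2}).\end{aligned}$$

This proves 3).

For 4), we use a standard model. Assume the generalized continuum hypothesis in the ground model, and force with the finite support iteration of amoeba forcing of length $\omega_2$. This preserves cardinals and makes $\mathrm{add}(\mathcal N)=\aleph_2$ [11]. The iteration has property $K_k$ for every $k$: each uncountable indexed family of conditions has an uncountable subfamily in which any $k$ conditions have a common extension. This holds because the iterands are $\sigma$-$k$-linked and finite support iterations preserve $K_k$. See [17], [18], where preservation arguments of the following kind are also used.

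The ground model contains a Luzin set $Z\subset\{0,1\}^{\mathbb N}$, that is, a set of size $\aleph_1$ having countable intersection with every nowhere dense set. Each uncountable subset of $Z$ is dense in some cylinder. Hence $Z$ is $m$-rich for every $m$.

We show that $Z$ stays $m$-rich. Suppose that a condition $q$ forces $\dot V$ to be an uncountable subset of $Z$ with no $(m,i)$-fork for $i\ge i_0$. For uncountably many $z\in Z$, some extension $q_z$ of $q$ forces $z\in\dot V$. Pass to an uncountable set of such $z$ for which any $2^m$ of the $q_z$ have a common extension. This set contains an $(m,i)$-fork with $i\ge i_0$. A common extension of the corresponding conditions forces the fork into $\dot V$, a contradiction.

In the extension, Lemma 3 gives $\kappa(\phi,0)\le\aleph_1$ whenever $\liminf n\phi_n<\infty$. Lemma 4 gives equality for subexponential $\phi$. ∎

*Proof of Theorem 3:* The upper bounds use the distributions $P_f$ of Lemma 1, which do not depend on $\phi$. If $F$ has no common eventual majorant, then for each slalom some $f\in F$ has $f(i)\notin S_i$ infinitely often. If $F$ contains an eventual majorant of every sequence, some $f\in F$ has $f(i)\notin S_i$ for all large $i$. By (2), this gives the upper bounds in 2) and 3).

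For 1), take $F$ as in (F2), of size $\mathrm{cov}(\mathcal M)$. Divide $\mathbb N$ into consecutive intervals $J_i$ of lengths $M_i$, with $M_i$ from Lemma 1. Identify $\mathbb N^{J_i}$ with $\mathbb N$, and let $f'(i)$ be the restriction of $f$ to $J_i$. Given a slalom of width $(M_i)$, choose $v$ so that, for each $i$, it agrees with each member of $S_i$ at some point of $J_i$. Some $f\in F$ differs from $v$ at all large arguments, and then $f'(i)\notin S_i$ for all large $i$. By (2), $\{P_{f'}:f\in F\}$ is strongly $\phi$-hard.

Conversely, let $|\mathcal P|<\mathrm{cov}(\mathcal M)$, and choose $f_P(n)$ with $L(h_{f_P(n)})<R^*+\phi_n$. By (F2), one sequence $v$ agrees infinitely often with each $f_P$. The rule $g_n=h_{v(n)}$ shows that $\mathcal P$ is not strongly $\phi$-hard.

For the remaining lower bounds, take a universally consistent histogram rule [3, Chapter 6]. Choose $\tau_P(k)$ so that $R_n-R^*<1/k$ for $n\ge\tau_P(k)$. For strictly increasing $\tau$, put $\phi_n=1/k$ on $\tau(k)\le n<\tau(k+1)$, and $\phi_n=1$ for $n<\tau(1)$. Whenever $\tau(k)\ge\tau_P(k)$, we have $R_n<R^*+\phi_n$ throughout the $k$th interval. If $|\mathcal P|<\mathfrak b$, one $\tau$ achieves this for each $P$ and all large $k$. If $|\mathcal P|<\mathfrak d$, one $\tau$ achieves it for each $P$ and infinitely many $k$. ∎

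*Proof of Theorem 4:* There are only $\mathfrak c$ Borel classifiers, so $\mathfrak c$ rules always suffice. If $\liminf\sqrt n\,\phi_n=0$, Lemma 2 shows that fewer do not.

Suppose that $\liminf\sqrt n\,\phi_n>0$. By (2), a rule serves $P_f$ only if its slalom captures $f$. Thus (F1) shows that at least $\mathrm{cof}(\mathcal N)$ rules are needed.

The rule in (5) is determined by $\tau$ and a slalom. It serves $P$ whenever $\tau$ eventually majorizes $\tau_P$ and the slalom captures $f_P$, with $\tau_P$ and $f_P$ as in the proof of Theorem 1. Take $\mathfrak d$ strictly increasing sequences $\tau$ that between them eventually majorize every sequence. For each, take $\mathrm{cof}(\mathcal N)$ slaloms of the corresponding width that between them capture every sequence. The resulting rules serve all distributions, and by (F3) there are at most $\mathrm{cof}(\mathcal N)$ of them. ∎
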